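# Sampling the Inversion Kernel of Every Discrete Isometry Group

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant network can break the self-symmetries of its input if it is given a sample from the inversion kernel, an equivariant distribution on the group of minimal entropy. Sampling it requires exact canonicalization, for which fast methods have been designed one family of actions at a time. We give a single method for all discrete groups of Euclidean isometries. For every finite group $G$ and every representation of dimension $d$, sampling the inversion kernel reduces to canonizing strings under permutation groups, in time polynomial in $d$ and $\log|G|$, given a polynomial-size table that depends only on the action. Permutation actions are therefore the hardest finite linear actions, and Babai's quasipolynomial bound extends to all of them, at every input. The quasipolynomial bound also holds for infinite discrete groups, including space groups in any dimension. The main ingredient is a structure theorem: every finite linear group permutes polynomially many quadratic features that determine a vector up to at most $d$ phases. Linear features cannot do this, since some groups need $d^{\Omega(\log d)}$ of them.

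## 1 Introduction

Many learning problems ask for an output with less symmetry than the input, which no equivariant function can provide. Lawrence et al. (2025) showed that one random group element removes this obstacle. The element is drawn uniformly from the transformations that carry a canonical form of the input to the input itself. This distribution, the *inversion kernel*, has the least entropy among equivariant distributions on the group. Their method, SymPE, passes a sample from it to the network as a positional encoding.

The method applies to any group for which the sample can be drawn. Lawrence et al. identify this requirement as a limitation, and leave sampling for general groups, including infinite ones, open. Their general proposal is to minimize an energy over the orbit. However, a finite group in dimension $d$ can have orbits with more than $d!$ points, and minimizing even a linear energy includes the NP-hard quadratic assignment problem. A procedure for generic inputs would not suffice either, because the self-symmetric inputs form a set of measure zero.

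For groups that permute coordinates, Babai (2019) provides a canonical form in quasipolynomial time. His algorithm depends throughout on having coordinates to permute, and a general representation has none. For example, the Clifford group acts on the $d=2^m$ amplitudes of an $m$-qubit state, and no basis, or even spanning set of polynomial size, is permuted by it. This raises a question: *is symmetry breaking harder for general group actions than it is for permutations?*

**Contributions.** For finite groups, we show that it is not. We first prove that every finite linear group permutes polynomially many quadratic features, which determine the input up to a few phases (Section 3). We then show how to canonicalize the phases. This gives a polynomial reduction from any finite linear action to string canonization, and a quasipolynomial reduction for any discrete isometry group (Section 4). In Section 5 we show that the number of linear features needed is $d^{\Theta(\log d)}$ in the worst case. We also give a version of the algorithm that starts from rational generators alone.

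## 2 Background

**Preliminaries.** Let $G$ be a discrete group of isometries of $\mathbb R^d$. The stabilizer $G_x$ of each $x\in\mathbb R^d$ is finite. A *canonicalization function* is a map $\tau:\mathbb R^d\to G$ such that $\gamma(x)=\tau(x)^{-1}x$ is constant on orbits. Its *inversion kernel* at $x$ is the uniform distribution on
$$G_x\tau(x)=\{g\in G: g^{-1}x=\gamma(x)\}.$$
If $\tilde g$ is a sample from this kernel, every equivariant conditional distribution is the law of $f(X,\tilde g,\epsilon)$ for a jointly equivariant $f$ and independent noise $\epsilon$ (Lawrence et al., 2025).

By Bieberbach's theorem, $G$ has a normal subgroup of finite index isomorphic to $\mathbb Z^a$, where $a\le d$. We call $a$ the *rank* of $G$ and write $\nu$ for the least such index. A finite group has $a=0$ and $\nu=|G|$. A space group has $a=d$ and $\log\nu\le d^{O(1)}$. Logarithms are to base 2, and all implicit constants are absolute.

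**String canonization.** A string is a function $s$ from a finite set $\Omega$ to an ordered alphabet. Permutations act by $(\pi s)(\pi\omega)=s(\omega)$.

**Theorem 2.1** (Babai, 2016; 2019). *There is a deterministic algorithm that, given generators of $P\le\mathrm{Sym}(\Omega)$ and a string $s$, returns $\pi\in P$ such that $\pi s$ is the same for all strings in the orbit of $s$. It also returns generators for the stabilizer of $\pi s$. Its running time is $\exp((\log|\Omega|)^{O(1)})$, up to a polynomial in the input length.*

We always recompute the stabilizer from the canonical string, so its list of generators also depends only on the orbit. Real or complex symbols are replaced by their ranks among the symbols that occur.

**Cost model.** An *operation* is a bit operation, a draw of a uniform random integer, or an exact real operation: arithmetic, comparison, square root, argument, $\theta\mapsto e^{i\theta}$, or rounding. After an initial change of coordinates and reduction modulo a lattice, we only round or exponentiate numbers with polynomially many integer digits. Theorem 5.3 uses no real arithmetic.

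## 3 Representation of finite groups by quadratic features

We would like to replace a vector by a short list of features that the group merely permutes. This cannot always be done exactly. The group of planar rotations of prime order $p$ has no nontrivial action on fewer than $p$ points, although $d=2$. Our first result says that phases of this kind are the only obstruction.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. For every finite group $G\le U(d)$, there are an orthogonal decomposition $\mathbb C^d=U_1\oplus\dots\oplus U_b$ whose summands are permuted by $G$, and a set $\mathcal B$ of at most $d^C$ matrices, such that $\mathcal B$ is invariant under conjugation by $G$ and spans $\bigoplus_i\mathrm{End}(U_i)$.*

The proof is in Appendix A.2. Given $w=\sum_iw_i$ with $w_i\in U_i$, consider the string
$$s_w:\mathcal B\to\mathbb C,\qquad s_w(B)=w^*Bw. \tag{1}$$
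Applying $g$ to $w$ permutes the positions of this string. Since $\mathcal B$ spans the block-diagonal matrices, $s_w$ determines each $w_iw_i^*$. It therefore determines each $w_i$ up to a phase.

**Example 3.2.** For a permutation group, the $U_i$ can be the coordinate axes, with features $|w_i|^2$. For the Clifford group there is one block, and the features are the expectation values of the $2d^2$ signed Pauli operators. The theorem provides an analogue of the Pauli operators for every finite group.

The proof reduces to simple groups and uses their classification. For a classical group, we show that the matrices representing elements close to the identity in rank already span $\mathrm{End}(U_i)$. The rank required is small enough that there are only polynomially many such elements.

## 4 Method: Canonicalizing features, then phases

We can now state the main result. The factor $a^{O(\log a)}$ is read as 1 when $a\le1$.

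**Theorem 4.1.** *Let $G$ be a discrete group of isometries of $\mathbb R^d$, $d\ge2$. There are a number $N=d^{O(1)}a^{O(\log a)}$ and a table of size $(N\log2\nu)^{O(1)}$, depending only on $G$, with the following property. Given the table and any $x\in\mathbb R^d$, one fixed algorithm computes $\tau(x)$ for a canonicalization function $\tau$, generators of $G_x$, and an exact sample from the inversion kernel. It uses $(N\log2\nu)^{O(1)}$ operations and calls to string canonization, each call on at most $N$ positions.*

*In particular, for finite $G$ the reduction is polynomial in $d$ and $\log|G|$. For every discrete $G$, the total cost is*
$$\exp\big((\log d)^{O(1)}\big)\cdot(\log2\nu)^{O(1)}.$$

The proof is in Appendix A.5. Strings are vectors acted on by permutation matrices, so string canonization is itself a special case of the problem. A polynomial-time algorithm for that case would give one for every finite linear action.

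**Canonicalizing the phases.** After the string (1) has been canonized, the remaining information is a tuple of phases, together with $a$ translation coordinates if $G$ is infinite. The group elements that only shift these coordinates form a lattice. What is left is thus an affine action of a permutation group on a torus.

**Proposition 4.2.** *Let $P\le\mathrm{Sym}(\Omega)$ act on $\mathbb R^k/\mathbb Z^k$ by maps $u\mapsto L_\pi u+c_\pi$, specified on generators by integer matrices and rational vectors. Suppose that every complex irreducible constituent of $L$ occurs in the permutation representation $\mathbb C^\Omega$. Then a deterministic algorithm finds an element of $P$ moving any given $u$ to a representative that depends only on its orbit, and generators for the stabilizer of that representative. It uses polynomially many operations and calls to string canonization, each on $O(k|\Omega|^2)$ positions.*

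The proof is in Appendix A.4. We first canonicalize $u$ modulo a finer lattice, where it can be written as a string. We then return to $\mathbb Z^k$ one prime at a time. A character computation shows that only primes at most $|\Omega|$ are needed, which keeps every step small.

> **Algorithm 1: Sampling the inversion kernel**
>
> 1. Write $x$ in coordinates $(t,w)\in\mathbb R^a\times\mathbb C^{d-a}$ in which $G$ acts on $w$ through a finite group.
> 2. Canonize the string $s_w$, and move $x$ accordingly.
> 3. Canonicalize $t$ and the phases of the $w_i$ by Proposition 4.2, under the stabilizer of the string.
> 4. Return the inverse of a uniformly random element that carries the input to the resulting point.

**Use in equivariant networks.** The output of Algorithm 1 is the group element that SymPE requires. The stabilizer is also useful when a deterministic equivariant output is wanted. Let $\phi$ be any network with values in an orthogonal representation of $G$. Then
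$$\mathbb E\big[\tilde g\,\phi(\tilde g^{-1}x)\big]=\tau(x)\,\Pi\,\phi(\gamma(x)),$$
where $\Pi$ projects onto the vectors fixed by the generators of $G_{\gamma(x)}$. This average costs one evaluation of $\phi$, however large the stabilizer is.

## 5 Symmetry breaking with linear features

Equivariant layers often map their input linearly into a permutation representation, where pointwise nonlinearities are available. Theorem 3.1 bounds how wide such a layer has to be.

**Corollary 5.1.** *Every irreducible complex representation of a finite group, of dimension at most $d$, contains a line whose stabilizer has index $d^{O(\log d)}$. If it is a constituent of a rational representation of dimension $d$, it contains a nonzero vector whose stabilizer has index $d^{O(\log d)}$.*

**Proposition 5.2.** *For $d=2^m$ with $m$ even and large, there is a finite group of rational orthogonal $d\times d$ matrices under which every complex line has $d^{\Omega(\log d)}$ images.*

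Both proofs are in Appendix A.3. For the group in Proposition 5.2, every nonzero equivariant linear map to a permutation representation has width $d^{\Omega(\log d)}$. This is why the polynomial reduction uses quadratic features.

Linear features do have the advantage of being easy to find. This lets us dispense with the table of Theorem 4.1 when the group is rational.

**Theorem 5.3.** *Let $G$ be a finite subgroup of $GL_d(\mathbb Q)$, or a space group with translation lattice $\mathbb Z^d$, given by rational generators of total bit length $\ell$. There is a Las Vegas preprocessing step with expected time $2^{O(\log^3d)}\ell^{O(1)}$ that fixes a canonicalization function $\tau$. Afterwards, for any rational $x$ of bit length $\ell'$, one can compute $\tau(x)$ and generators of $G_x$, and sample the inversion kernel, in time $\exp((\log d)^{O(1)})(\ell+\ell')^{O(1)}$.*

The proof is in Appendix A.6. In particular, the orbit and vector stabilizer problems for finite rational matrix groups can be solved in Las Vegas quasipolynomial time.

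## 6 Related work

Kaba et al. (2023) proposed learned and energy-based canonicalization. Exact constructions exist for particular actions, such as minimal frames (Lin et al., 2024) and canonical forms of point clouds with nontrivial stabilizers (Sanchez et al., 2026). The symmetry breaking sets of Xie and Smidt (2024) require the stabilizer of the input, which our algorithm supplies. Dym et al. (2024) showed that exact canonicalization often cannot be continuous, and Sverdlov et al. (2026) study its effect on generalization. Our concern is its computational cost.

String canonization under permutation groups goes back to Babai and Luks (1983), and Theorem 2.1 is the closest earlier result to ours. Hajiaghayi and JafariRaviz (2026) recently solved string isomorphism in time $N^{O(\log N)}$, without producing canonical forms. If only $G_x$ is wanted, our algorithm can omit every move to a canonical string and use only stabilizers. Their result then gives $d^{O(\log d)}(\log2|G|)^{O(1)}$ operations for finite $G$.

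For matrix groups, there are efficient algorithms for finiteness (Babai et al., 1993), for order and membership (Beals and Babai, 1993), and for various problems in solvable groups (Luks, 1992). Orbit problems for torus actions are solvable in polynomial time (Bürgisser et al., 2021). We know of no earlier subexponential bound for canonicalizing a vector under an arbitrary finite linear group or space group.

Theorem 3.1 refines Jordan's theorem (see Collins, 2007), since the kernel of the action on $\mathcal B$ is abelian. Its reduction to simple groups is standard Clifford theory. The rank argument for classical groups draws on Howe's notion of rank (Gurevich and Howe, 2017) and is related to the character levels of Guralnick et al. (2020). The descent in Proposition 4.2 follows the principle of solving an orbit problem through successive quotients, as in the subgroup ladders of Schmalz (1990).

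## 7 Conclusion

The inversion kernel of any discrete isometry group can be sampled exactly, at every input, with quasipolynomial dependence on the dimension. For finite groups, the problem reduces with polynomial overhead to the case of permutations.

Several limitations remain. We do not show that the table in Theorem 4.1 can be constructed in polynomial time, and for groups of large rank our reduction is only quasipolynomial. The exponents are large and the algorithm compares real numbers exactly, so we make no claim of practicality or of robustness to approximate symmetry. Continuous groups are also left open. Covering all compact groups would include the isomorphism problem for 3-tensors under the orthogonal group.

## Appendix A: Proofs

### A.1 Standard tools

Orders, orbits, point stabilizers, constructive membership and uniform sampling in permutation groups take polynomial time (Seress, 2003). So do lattice bases and linear congruences, by the Hermite and Smith normal forms (Kannan and Bachem, 1979).

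A finite group $S$ is *quasisimple* if it is perfect and $\bar S=S/Z(S)$ is simple. We use the classification of finite simple groups and the following facts. For (F1) and (F2), see Kleidman and Liebeck (1990, Chapter 5).

* **(F1)** We have $|\mathrm{Out}(S)|\le|\mathrm{Out}(\bar S)|=O(\log|\bar S|)$. The Schur multiplier of $SL_n(q)$ is trivial for $n\ge5$, and that of $A_m$ has order 2 for $m\ge8$.
* **(F2)** Suppose $S$ has a faithful irreducible complex representation of dimension $u$. If $\bar S$ has Lie type of bounded rank, then $|\bar S|\le u^{O(1)}$ (Landazuri and Seitz, 1974). For large $m$, we have $m\le u+1$ if $S=A_m$, and $2^m\le8u^2$ if $S$ is the double cover of $A_m$.
* **(F3)** If $\mathcal C$ is a nonidentity conjugacy class of $\bar S$, then $\mathcal C^k=\bar S$ for some $k=O(\log|\bar S|/\log|\mathcal C|)$ (Liebeck and Shalev, 2001).
* **(F4)** Let $\lambda$ be a partition of $m$ that is neither a row nor a column. Let $a_i,b_i$ be the arm and leg lengths of its diagonal cells, and $f^\lambda$ the dimension of the corresponding representation of $S_m$. Then $(m-1)!/\prod_ia_i!\,b_i!\le(f^\lambda)^{1+o(1)}$, uniformly as $m\to\infty$ (Larsen and Shalev, 2008, Theorem 2.2).

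We also need two classical observations. The first is Burnside's trace argument.

**Lemma A.1.** *A finite subgroup of $GL_d(\mathbb Q)$ has order at most $(2d+1)^{d^2}$. Its elements have bit length polynomial in that of any generating set.*

*Proof.* The span of the group has a basis $h_1,\dots,h_r$, with $r\le d^2$, consisting of products of at most $d^2$ generators. The span is closed under adjoints for an invariant inner product, so the form $\mathrm{tr}(gh)$ is nondegenerate on it. An element $g$ is therefore the unique solution of the linear system that specifies the numbers $\mathrm{tr}(gh_i)$. These are rational sums of $d$ roots of unity, hence integers in $[-d,d]$. ∎

**Lemma A.2.** *Suppose a group of order $M$ acts on $\mathbb R^k/\mathbb Z^k$ by $u\mapsto L_gu+c_g$. After a change of origin, every $c_g$ lies in $M^{-1}\mathbb Z^k$.*

*Proof.* Choose real representatives $c_h$ and let $o=M^{-1}\sum_hc_h$. Summing $c_{gh}\equiv c_g+L_gc_h$ over $h$ gives $L_go+c_g-o\in M^{-1}\mathbb Z^k$. ∎

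For rational data, such an origin is found in polynomial time by solving these congruences for the generators.

### A.2 Proof of Theorem 3.1

A *hull* for a representation $U$ is a finite spanning subset of $\mathrm{End}(U)$ that is invariant under conjugation by the group. Tensor products of hulls are hulls. Compressing a hull to a subrepresentation, using an equivariant projection, also gives a hull.

**Lemma A.3.** *A nontrivial irreducible representation $\rho$ of a quasisimple group $S$, on a space $U$ of dimension $u$, has a hull of size $u^{O(1)}$.*

*Proof.* We may assume that $\rho$ is faithful. We have $u\ge2$. The center acts by scalars of determinant 1, so $|Z(S)|\le u$. By Burnside's theorem, $\rho(S)$ is itself a hull. This proves the lemma for any finite list of simple groups $\bar S$, and by (F2) for groups of Lie type of bounded rank. Three cases remain.

*Case 1: $S=A_m$ with $m$ large.* The representation $U$ is a constituent of an irreducible representation $S^\lambda$ of $S_m$, with $f^\lambda\le2u$. Build $\lambda$ by adding its first row, the rest of its first column, the rest of its second row, and so on. These are horizontal and vertical strips of sizes $a_1+1,b_1,a_2+1,\dots$.

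By Pieri's rules, $S^\lambda$ contains a nonzero vector on which the Young subgroup with these part sizes acts by signs. The orbit of this vector spans $S^\lambda$. By (F2) and (F4), its size is at most
$$\frac{2\,m!}{\prod_i(a_i+1)!\,b_i!}\le u^{O(1)}.$$
Project the orbit orthogonally to $U$. The matrices $v'v^*$, for $v,v'$ in the projected orbit, form a hull.

*Case 2: $S$ is the double cover of $A_m$ with $m$ large.* Realize $S$ as the preimage of $A_m\le SO(m)$ in the spin group. Let $\Delta$ be an irreducible module for the complex Clifford algebra on generators $e_1,\dots,e_m$, so $\dim\Delta\le2^{m/2}$. Conjugation by $S$ permutes the $e_i$. The signed products of distinct generators thus give a hull for $\Delta$ of size at most $2^{m+1}$.

The central involution acts as $-1$ on both $U$ and $\Delta$. Hence $U\otimes\Delta^*$ is a representation of $A_m$. If $U'$ is an irreducible constituent of it, then $U$ embeds in $U'\otimes\Delta$. By (F2), both $2^m$ and $\dim U'$ are $u^{O(1)}$. Take a hull for $U'$ from Case 1, or $\{1\}$ if $U'$ is trivial. Tensor it with the hull for $\Delta$ and compress to $U$.

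*Case 3: $\bar S$ is classical of large rank.* Write $\bar S=\Gamma/Z(\Gamma)$, where $\Gamma$ is a group $SL$, $SU$, $Sp$ or $\Omega$ with natural module $\mathbb F_q^n$, and $n\ge100$. Put $h=\lfloor n/5\rfloor$.

The group $\Gamma$ contains a subgroup $H\cong SL_{2h}(q)$. In the linear case it acts on a summand of dimension $2h$. In the other cases it acts on a dual pair of totally singular subspaces of dimension $2h$, and trivially on their orthogonal complement. By (F1), the projective representation $H\to\bar S\to PGL(U)$ lifts to a linear representation $\sigma$. For an $h\times h$ matrix $X$ over $\mathbb F_q$, put
$$e(X)=\begin{pmatrix}I&X\\0&I\end{pmatrix}\in H.$$
On the natural module, $e(X)-1$ has rank at most $2\,\mathrm{rank}X$.

Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. The commuting operators $\sigma(e(X))$ are simultaneously diagonalizable. Their eigenvalues are $\psi(\mathrm{tr}\,XY)$, where $Y$ ranges over a set $\mathcal Y$ of at most $u$ matrices. Conjugation by block-diagonal elements of $H$ shows that $\mathcal Y$ is invariant under left multiplication by $SL_h(q)$.

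Let $r$ be the largest rank in $\mathcal Y$. The group $SL_h(q)$ is transitive on independent $\lceil r/2\rceil$-tuples of column vectors. There are at least $q^{(h-1)r/2}$ such tuples, so
$$q^{(h-1)r/2}\le u,\qquad\text{and hence}\qquad q^{nr}\le u^{12}. \tag{2}$$

We claim that every $\sigma(e(X))$ is a linear combination of operators $\sigma(e(X'))$ with $\mathrm{rank}X'\le2r$. We may assume $2r<h$. It suffices to show that the functions $Y\mapsto\psi(\mathrm{tr}\,X'Y)$ for these $X'$ span all functions on $\mathcal Y$.

Fix $Y_0\in\mathcal Y$ and a subspace $R\le\mathbb F_q^h$ of dimension $j\le2r$. Average $\psi(\mathrm{tr}\,X'(Y-Y_0))$ over all $X'$ with columns in $R$. The result is the indicator of $R\le\ker(Y-Y_0)$. Summing over $R$ shows that the span contains the function
$$Y\longmapsto\prod_{i=0}^{j-1}\frac{z-q^i}{q^j-q^i},\qquad z=q^{\,h-\mathrm{rank}(Y-Y_0)}.$$
This is a polynomial of degree $j$ in $z$, so the span contains every polynomial in $z$ of degree at most $2r$. On $\mathcal Y$, the rank of $Y-Y_0$ lies in $\{0,\dots,2r\}$. Interpolation now gives the indicator of $Y_0$, which proves the claim.

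The elements $e(X)$ with $X\in SL_h(q)$ are conjugate in $H$ and have distinct images in $\bar S$. So the class of $e(I)$ in $\bar S$ has size $q^{\Omega(n^2)}$, while $|\bar S|\le q^{n^2}$. By (F3), every element of $\bar S$ is a product of $k=O(1)$ conjugates of $e(I)$.

Expand each factor using the claim. It follows that $\rho(S)$ lies in the span of the matrices $\rho(s)$ for which $s$ has the same image in $\bar S$ as some $g\in\Gamma$ with $\mathrm{rank}(g-1)\le4rk$. These matrices form a conjugation-invariant set, and hence a hull. There are at most $q^{2nj}$ matrices of size $n\times n$ and rank at most $j$. By (2), the hull has size at most $u\,q^{8nrk}=u^{O(1)}$. ∎

Call a finite unitary group *primitive* if it permutes no orthogonal decomposition into two or more nonzero subspaces. Such a group is irreducible.

**Lemma A.4.** *There is an absolute constant $C$ such that every primitive group $G\le U(u)$ has a hull of size at most $u^C$.*

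*Proof.* We use induction on $u$. For $u=1$, take $\{1\}$. Let $u\ge2$ and $U=\mathbb C^u$. The isotypic components of a normal subgroup are orthogonal and permuted by $G$, so there is only one.

Suppose some normal subgroup is neither scalar nor irreducible. Then $U=W\otimes W'$, where both factors have dimension at least 2 and the subgroup spans $\mathrm{End}(W)\otimes1$. Since $G$ normalizes this algebra, each $g\in G$ is a tensor product of two unitaries, each unique up to a scalar. Their multiples of determinant 1 form finite groups on $W$ and $W'$. Both groups are primitive, since a decomposition of either factor gives one of $U$. The tensor product of their hulls has size at most $(\dim W)^C(\dim W')^C=u^C$.

Otherwise, let $Z$ be the scalar subgroup of $G$ and let $K/Z$ be a minimal normal subgroup of $G/Z$. Then $K$ is irreducible.

Suppose $K/Z$ is abelian. Each element of $K\setminus Z$ is conjugate in $K$ to a different scalar multiple of itself, so it has trace zero. Character orthogonality gives $[K:Z]=u^2$. The scalar multiples of elements of $K$ that have determinant 1 form a hull for $G$ of size $u^3$.

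Suppose $K/Z$ is nonabelian. Then $K=ZS_1\cdots S_t$ for commuting quasisimple groups $S_i$ that $G$ permutes transitively. Accordingly $U=W_1\otimes\dots\otimes W_t$, where $S_i$ spans the copy of $\mathrm{End}(W_i)$. Put $f=\dim W_1$, so $u=f^t$.

Take a hull for $S_1$ from Lemma A.3 and close it under the normalizer of $S_1$ in $G$. This multiplies its size by at most $|\mathrm{Out}(S_1)|$. The quantitative form of Jordan's theorem gives $\log|\bar S_1|\le f^{O(1)}$, so this factor is $f^{O(1)}$ by (F1). Transport the resulting set to each $S_i$ by conjugation. The products with one factor from each of these $t$ commuting sets form a hull for $G$, of size $f^{O(t)}=u^{O(1)}$.

The last two cases do not use the induction hypothesis, so one constant $C$ serves throughout. ∎

*Proof of Theorem 3.1.* Choose an orthogonal decomposition permuted by $G$ with as many nonzero summands as possible. The stabilizer of each summand $U_i$ acts primitively on it. Otherwise, a decomposition of $U_i$ could be transported along its orbit to give a finer one.

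Take a hull from Lemma A.4 for one summand in each orbit. Extend its matrices by zero and transport them by $G$. The union has size at most $\sum_i(\dim U_i)^C\le d^C$. ∎

### A.3 Proofs of Corollary 5.1 and Proposition 5.2

*Proof of Corollary 5.1.* In any representation of dimension $u\ge2$, the set $\mathcal B$ of Theorem 3.1 contains a nonscalar matrix. Its stabilizer has index at most $u^C$ and is reducible by Schur's lemma. That stabilizer therefore preserves a nonzero subspace of dimension at most $u/2$. Repeating this at most $\log d$ times gives a line preserved by a subgroup of index at most $d^{C\log d}$.

This subgroup acts on the line through a cyclic group, of order $e$ say. In the rational case, a primitive $e$-th root of unity is an eigenvalue of a rational $d\times d$ matrix. Thus $\varphi(e)\le d$ for Euler's function $\varphi$, which implies $e\le2d^2$. The kernel of the action on the line gives the second assertion. ∎

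*Proof of Proposition 5.2.* Index coordinates by $\mathbb F_2^m$. Let $G$ be generated by the normalized Walsh–Hadamard matrix and the diagonal matrices $(-1)^{Q}$, for polynomials $Q$ of degree at most 2. These matrices are rational because $m$ is even. They lie in the real Clifford group, which is finite (Nebe et al., 2001).

By the uncertainty principle, a nonzero vector or its Walsh–Hadamard transform has support of size at least $2^{m/2}$. So every orbit of lines contains a line spanned by a vector $v$ with support of this size. Since $\sum_{i\le m/10}\binom mi<2^{m/2}$, the Sauer–Shelah lemma gives $k>m/10$ variables that take all $2^k$ values on the support.

Consider the $2^{\binom k2}$ sums of products of two distinct variables among these. The difference of two distinct sums is nonconstant on the support of $v$. The vectors $(-1)^Qv$ therefore span distinct lines. ∎

### A.4 Proof of Proposition 4.2

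By Lemma A.2, we may assume $c_\pi\in|P|^{-1}\mathbb Z^k$ for all $\pi$. By constructive membership and Lemma A.1, we can evaluate $L_\pi$ and $c_\pi\bmod\mathbb Z^k$ for any $\pi\in P$ in polynomial time. All strings below also include the positions $\Omega$, filled with a constant symbol, so that the groups act faithfully.

**Integer features.** Let $\Psi$ be the lattice of integer linear forms on $\mathbb Z^k$. In each orbit of $P$ on $\Omega$, choose a point $\omega$ and a basis of the sublattice of $\Psi$ fixed by $P_\omega$. Transport this basis along the orbit. We obtain a $P$-set $I$ with $|I|\le k|\Omega|$ and forms $(\psi_i)_{i\in I}$ satisfying $\psi_{\pi i}=\psi_i\circ L_\pi^{-1}$. Let $\Psi_0$ be the lattice they generate.

We claim that $e=[\Psi:\Psi_0]$ is finite and has no prime factor larger than $|\Omega|$. Consider the central element
$$z=\sum_{\omega\in\Omega}\sum_{\pi\in P_\omega}\pi=\sum_{\pi\in P}\mathrm{fix}(\pi)\,\pi$$
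of $\mathbb ZP$. The first expression shows that $z\Psi\subseteq\Psi_0$. The second shows that $z$ acts on an irreducible constituent with character $\chi$ by the scalar $m_\chi|P|/\chi(1)$, where $m_\chi$ is the multiplicity of $\chi$ in $\mathbb C^\Omega$.

The hypothesis and the self-duality of $\mathbb C^\Omega$ give $1\le m_\chi\le|\Omega|$ for every constituent of $\Psi\otimes\mathbb C$. The integer $|P|/\chi(1)$ divides $|\Omega|!$. So the determinant of $z$ on $\Psi$ is nonzero and has no prime factor larger than $|\Omega|$. Since $e$ divides this determinant, the claim follows.

Factor $e|P|=p_1\cdots p_h$ by trial division. Each $p_j$ is at most $|\Omega|$, and $h$ is polynomially bounded because $e|P|$ has polynomial bit length. Define
$$\Lambda_0=\{v\in\mathbb R^k:|P|\psi_i(v)\in\mathbb Z\text{ for all }i\},\qquad\Lambda_j=\mathbb Z^k+p_1\cdots p_j\Lambda_0.$$
These lattices are $P$-invariant. We have $\Lambda_0\supseteq|P|^{-1}\mathbb Z^k$, and $\Lambda_h=\mathbb Z^k$ because $e\Psi\subseteq\Psi_0$. We canonicalize $u$ modulo $\Lambda_0,\Lambda_1,\dots,\Lambda_h$ in turn.

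**The first quotient.** The translations $c_\pi$ vanish modulo $\Lambda_0$. The map $u\mapsto(|P|\psi_i(u)\bmod1)_{i\in I}$ is thus an equivariant injection from $\mathbb R^k/\Lambda_0$ to strings. One call gives the canonical point and its stabilizer.

**The descent.** Suppose $u$ has been moved so that its image $u_j\in\mathbb R^k/\Lambda_j$ is canonical. Suppose also that we have generators for its stabilizer $S$ that depend only on the original orbit. Let $\beta$ be the representative of $u_j$ in a fixed fundamental cell of $\Lambda_j$, and put $p=p_{j+1}$.

The points of $\mathbb R^k/\Lambda_{j+1}$ above $u_j$ are $\beta+v$, for $v\in V=\Lambda_j/\Lambda_{j+1}$. On these, $S$ acts by
$$v\mapsto L_\pi v+\kappa(\pi),\qquad\kappa(\pi)=L_\pi\beta+c_\pi-\beta\in V.$$
Although $\beta$ is real, $\kappa(\pi)$ is represented by a lattice vector, whose integer coordinates we obtain by rounding.

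The map $v\mapsto(|P|\psi_i(v)\bmod p)_i$ embeds $\Lambda_0/p\Lambda_0$ equivariantly in $\mathbb F_p^I$. Indeed, if all coordinates vanish, then $v/p\in\Lambda_0$. Call its image $Y$. Multiplication by $p_1\cdots p_j$ induces an equivariant linear surjection $q:Y\to V$. Set
$$\widehat S=\{(y,\pi)\in Y\rtimes S:\ q(y)=\kappa(\pi)\}.$$
This is a group, since $\kappa(\pi\pi')=\kappa(\pi)+L_\pi\kappa(\pi')$. It is generated by a basis of $\ker q$ and one lift of each generator of $S$.

The group $\widehat S$ acts on $Y$ by $y'\mapsto\pi y'+y$, and $q$ carries this action to that of $S$ on $V$. Because $\widehat S$ contains $\ker q$, its orbits are exactly the preimages of the $S$-orbits. For the same reason, the stabilizer of $y'$ projects onto the stabilizer of $q(y')$.

Finally, $\widehat S$ permutes $I\times\mathbb F_p$ by $(i,s)\mapsto(\pi i,s+y_{\pi i})$. Encoding $y'$ by the indicator string of its graph $\{(i,y'_i)\}$ is injective and equivariant. Canonize this string for any preimage $y'$ of $u-\beta$, and project the answer to $S$. This gives the canonical point $u_{j+1}$, an element that reaches it, and its stabilizer. The generators passed to the call depend only on the original orbit, and hence so do those returned.

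Each call has at most $k|\Omega|^2+|\Omega|$ positions. After $h$ steps we have the result modulo $\mathbb Z^k$. ∎

### A.5 Proof of Theorem 4.1

We first choose coordinates. For finite $G$, the next lemma just regards $x$ as a complex vector.

**Lemma A.5.** *Put $M=\nu^{a+1}$. There is an injective equivariant map $x\mapsto(t,w)\in\mathbb R^a\times\mathbb C^{d-a}$, computable in $d^{O(1)}$ operations, where $G$ acts by*
$$g(t,w)=(L_gt+c_g,\ \rho(g)w).$$
*Here $\rho$ is unitary, $c_g\in M^{-1}\mathbb Z^a$, and the $L_g$ form a finite group of integer matrices of bit length $a^{O(1)}$. A normal subgroup of index $M$ acts trivially on $w$ and as the translations $\mathbb Z^a$ on $t$.*

*Proof.* By Bieberbach's theorem for discrete groups (Ratcliffe, 2006, Section 5.4), $G$ preserves an affine subspace of dimension $a$, on which it acts as a space group with finite kernel. Put the origin in this subspace. Then $x=(t,z)$ and $g(t,z)=(L_gt+c_g,\rho_0(g)z)$, with $\rho_0$ orthogonal.

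Let $T\cong\mathbb Z^a$ be normal of index $\nu$. It acts faithfully on $t$. Its image is abelian and contains a full lattice of translations, so it consists of translations. We identify $T$ with a lattice in $\mathbb R^a$.

Decompose $\mathbb C^{d-a}$ into eigenspaces $V_\chi$ for the characters $\chi$ of $T$. In each $G$-orbit of characters, choose one $\chi$ and a real linear form $\lambda$ with $\chi=e^{2\pi i\lambda}$ on $T$. Let $\lambda_\chi$ be the average of $\lambda\circ L_g^{-1}$ over the stabilizer of $\chi$ in $G/T$. Each term agrees with $\lambda$ modulo 1 on $T$, and the number of terms divides $\nu$. Hence $\chi=e^{2\pi i\lambda_\chi}$ on $\nu T$.

Transport $\lambda_\chi$ along the orbit, and let $R(t)$ act on $V_\chi$ as $e^{2\pi i\lambda_\chi(t)}$. Then $\rho_0(g)R(t)\rho_0(g)^{-1}=R(L_gt)$. So $w=R(-t)z$ transforms by $\rho(g)=R(-c_g)\rho_0(g)$. This representation is trivial on $\nu T$, which has index $M$.

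It remains to choose a basis of $\nu T$ when $a\ge1$. We use the well-rounded deformation of Ash (1984). Start with an invariant inner product for which the shortest nonzero lattice vectors have length 1. If they span a proper subspace, shrink its orthogonal complement until another vector of length 1 appears. This preserves invariance, and after at most $a$ repetitions the shortest vectors span.

The lattice then has a basis of vectors of length at most $a$. Its covolume is at least the volume of a ball of radius $1/2$, hence at least $a^{-a}$. By Cramer's rule, each $L_g$ has entries at most $a^{2a}$ in absolute value in this basis. Express $t$ in this basis and shift its origin by Lemma A.2, leaving $w$ as it is. ∎

**The table.** Apply Theorem 3.1 to $\rho(G)$ to obtain blocks $U_1,\dots,U_b$ and the set $\mathcal B$. By Corollary 5.1 and Frobenius reciprocity, the group $\{L_g\}$ acts on a union $\Omega_0$ of coset spaces, of size $a^{O(\log a)}$, such that $\mathbb C^{\Omega_0}$ contains every irreducible constituent of $L$. Let $G$ act on
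$$\Omega=\mathcal B\sqcup\{1,\dots,b\}\sqcup\Omega_0,$$
with image $P$ and kernel $A$.

An element $g$ lies in $A$ exactly when $L_g=I$ and $\rho(g)$ is a scalar $e^{2\pi i\theta_j}$ on each $U_j$. The corresponding vectors $(c_g,\theta)$ form a lattice $\Lambda$ satisfying
$$\mathbb Z^{a+b}\subseteq\Lambda\subseteq M^{-1}\mathbb Z^{a+b},\qquad A\cong\Lambda/(0\times\mathbb Z^b).$$
The table contains the change of coordinates, the blocks, $\mathcal B$, $M$, and a Hermite basis of $\Lambda$. It also contains a stabilizer chain for $P$, with a lift to $G$ of each transversal element, chosen with $c_g\in[0,1)^a$. Any element of $P$ can then be lifted by multiplying at most $|\Omega|$ stored elements. The table has the stated size.

**Canonicalizing the features.** Apply a translation so that $t\in[0,1)^a$. Extend the string $s_w$ of (1) by a constant to all of $\Omega$. Canonize it under $P$ and apply a lift of the resulting permutation to the point.

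Let $s$ be the canonical string, $P_1$ its stabilizer, and $G_1$ the preimage of $P_1$ in $G$. Two inputs from the same orbit now have the same string $s$, so they differ by an element of $G_1$.

**Coordinates for the phases.** The string $s$ determines $J=\{j:w_j\ne0\}$ and each $w_j$ up to a phase. For the least index $j_0$ in each $P_1$-orbit on $J$, let $v_{j_0}$ be the multiple of $w_{j_0}$ of the same norm whose first nonzero coordinate is positive. For every $j$ in that orbit, choose $g_j\in G_1$ taking $j_0$ to $j$, by a fixed rule from the generators of $P_1$, with $g_{j_0}=1$. Put $v_j=\rho(g_j)v_{j_0}$. These vectors depend only on $s$.

The points with string $s$ are parametrized by $(t,\theta)\in\mathbb R^a\times(\mathbb R/\mathbb Z)^J$, through $w_j=e^{2\pi i\theta_j}v_j$. For $g\in G_1$, we have $\rho(g)v_j=\zeta v_{gj}$, where $\zeta$ is an eigenvalue of $\rho(g_{gj}^{-1}gg_j)$. So $\zeta$ is an $M$-th root of unity, and its exponent is obtained by rounding an argument.

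Thus $G_1$ acts on $(t,\theta)$ by rational affine maps that we can compute. Their linear part is $L_g$ on $t$ and a permutation on $\theta$.

**Canonicalizing the phases.** Let $\Lambda_J$ be the projection of $\Lambda$ to $\mathbb R^a\times\mathbb R^J$. The $A$-orbits of points with string $s$ form the torus $(\mathbb R^a\times\mathbb R^J)/\Lambda_J$, on which $P_1=G_1/A$ acts.

Every irreducible constituent of the linear part occurs in $\mathbb C^\Omega$ as a representation of $P_1$. For $\mathbb R^a$ this follows from the choice of $\Omega_0$, and for $\mathbb R^J$ it holds because $J\subseteq\Omega$. We may therefore apply Proposition 4.2 in a Hermite basis of $\Lambda_J$. It returns a canonical point $u^*$, an element $\pi\in P_1$ that reaches it, and its stabilizer $P_2$.

Let $(t^*,\theta^*)$ be the representative of $u^*$ in the fundamental cell. The description of the torus action depends only on $s$, and inputs from one $G$-orbit give points in one $P_1$-orbit. So the point with string $s$ and coordinates $(t^*,\theta^*)$ depends only on the orbit of $x$. It lies in that orbit, and we take it as $\gamma(x)$.

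**Sampling.** Choose a uniform element of $P_2\pi$ and apply a lift of it. The elements of $A$ that carry the resulting point to $\gamma(x)$ form a coset of the finite group
$$A_J=\{(0,\theta)\in\Lambda:\theta_j\in\mathbb Z\text{ for }j\in J\}/(0\times\mathbb Z^b).$$
Find this coset and sample from it uniformly, using the Smith normal form.

Given the moves made before this step, every element of $G$ that carries $x$ to $\gamma(x)$ arises from exactly one pair of choices. The product $h$ of all the applied elements is therefore uniform among them, and $\tilde g=h^{-1}$ is a sample from the inversion kernel. Making both choices deterministically gives $\tau(x)$.

The stabilizer of $\gamma(x)$ is generated by $A_J$ together with lifts of the generators of $P_2$, each corrected by an element of $A$ so that it fixes $\gamma(x)$. Conjugating by $\tau(x)$ gives $G_x$.

All calls have $O(d|\Omega|^2)=d^{O(1)}a^{O(\log a)}$ positions. Their number, and all other work, is polynomial in $d$, $|\Omega|$ and $\log2M$. Theorem 2.1 gives the total cost. ∎

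### A.6 Proof of Theorem 5.3

We first show that a few random elements of a group determine its fixed space. This is a subspace version of the familiar bound on average fixed-space dimension (see Guralnick and Maróti, 2011).

Let a finite group $K$ act orthogonally on $\mathbb R^d$, and let $X$ be a subspace orthogonal to its fixed space. For $g\in K$, extend an orthonormal basis of $X\cap\mathrm{Fix}(g)$ to one of $X$. Computing the trace in this basis gives
$$\mathrm{tr}(\Pi_Xg\Pi_X)\ge2\dim(X\cap\mathrm{Fix}(g))-\dim X.$$
The left side has mean zero over $K$. So intersecting with the fixed space of a uniform element at least halves the dimension in expectation. With $s=\lceil\log d\rceil+1$, at least half of the tuples in $K^s$ therefore have the same common fixed space as $K$.

**Preprocessing.** Let $P$ be the finite group of linear parts of $G$, acting on rational linear forms. Let $B=d^{O(\log d)}$ be the bound in Corollary 5.1. We build an invariant spanning set $\Omega$ of forms, one orbit at a time.

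Suppose the current span $Y$ is proper. Apply Corollary 5.1 to a constituent of an invariant complement of $Y$. It gives a subgroup $K$ of index at most $B$ whose fixed space is not contained in $Y$. This fixed space is defined over $\mathbb Q$.

In one trial, we draw $s$ independent random elements of $P$ and compute a basis of their common fixed space. For each basis vector outside $Y$, we enumerate its orbit, giving up if the size exceeds $B$. The trial succeeds if some enumeration finishes.

The algorithm of Babai (1991) draws elements so that each has probability at least $1/(2|P|)$, using a number of group operations polynomial in the number of generators and a bound on $\log|P|$. By Lemma A.1 this takes polynomial time. A trial succeeds whenever the elements lie in $K$ and have the same common fixed space as $K$. This happens with probability at least
$$\tfrac12(2B)^{-s}=2^{-O(\log^3d)}.$$
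After at most $d$ successes, $\Omega$ spans and has size at most $dB$. The group $P$ acts faithfully on $\Omega$, and we recover a matrix from its permutation by linear algebra.

**Canonicalization.** If $G$ is a finite linear group, then $x\mapsto(\psi(x))_{\psi\in\Omega}$ is an equivariant injection into strings. One call to Theorem 2.1 gives $\tau(x)$ and $G_x$, and we sample uniformly from $G_x\tau(x)$.

If $G$ is a space group, then $P=G/\mathbb Z^d$ acts on $\mathbb R^d/\mathbb Z^d$. Since $\Omega$ spans the dual space, the hypothesis of Proposition 4.2 holds. Let $\gamma(x)\in[0,1)^d$ represent the canonical point. Each element of $P$ that carries $x$ to $\gamma(x)$ modulo $\mathbb Z^d$ has exactly one lift to $G$ that carries $x$ to $\gamma(x)$. This gives $\tau(x)$, $G_x$ and the sample as before.

On rational inputs, every number used is rational and has bit length polynomial in $|\Omega|$, $\ell$ and $\ell'$. The stated time bound follows. ∎
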